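\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\def\D{\mathbb{D}}
\def\T{\mathbb{T}}
\def\AD{\mathcal{A}(\mathbb{D})}
\def\K{\mathcal{K}}
\def\cS{\mathcal{S}}
\def\cR{\mathcal{R}}
\def\NF{N_{\mathrm{FIR}}}
\def\NI{N_{\mathrm{IIR}}}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}[theorem]{\bfseries Lemma}
\newtheorem{corollary}[theorem]{\bfseries Corollary}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent\emph{#1:} }{\hfill$\blacksquare$\par\smallskip}

\begin{document}

\title{Whitening, Estimation and Wiener Filter near Spectral Zeros -- Sharp FIR and IIR Approximation Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The causal Wiener filter and its two stages inherit the smoothness of the given spectra $\Phi,\Psi$ when $\Phi$ has a floor $\delta>0$. This paper determines the cost of a low floor. We consider Hoelder spectra of order $\alpha$ with $|\Psi|\le\Phi\le1$ and a bounded Paley--Wiener integral. The worst-case orders of FIR and of recursive (IIR) filters that achieve a small uniform error $\epsilon$ are found up to constants, jointly in $\epsilon$ and $\delta$. This is done for the estimation filter for all $\alpha>0$, and for the whitening and the Wiener filter for $0<\alpha\le1$. For the last two, feedback saves a factor of order $\log(1/\delta)$. The estimation filter needs no floor and no smoothness of $\Phi$: its worst-case FIR order is then $\epsilon^{-4/\alpha}$, and its worst-case IIR order is $\epsilon^{-2/\alpha}$. It is also shown that an outer function with $\alpha$-Hoelder modulus has rational approximations of degree $N$ with uniform error $O(N^{-\alpha})$. Thus the Havin--Shamoyan halving of smoothness does not affect rational approximation.
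\end{abstract}

\section{Introduction}

A causal Wiener filter $H$ is built from a power spectrum $\Phi$ and a cross spectrum $\Psi$ in two stages, the whitening filter $H_W$ and the estimation filter $H_E$. Boche and Pohl \cite{BP} proved that all three have FIR approximations of degree $N$ with uniform error $CN^{-\alpha}$, provided that the spectra are Hoelder continuous of order $0<\alpha<1$ and $\Phi\ge\delta>0$. Their constant $C$ is not specified. This leaves three questions. How long must the filter be when $\delta$ is small? What remains true for $\delta=0$? And how much can be gained by allowing feedback?

We answer these questions by matching upper and lower bounds, for normalized spectra with $|\Psi|\le\Phi$ and a bounded Paley--Wiener integral (Section~\ref{sec:not}). With $\Delta=\log(1/\delta)$, the worst-case orders for a small error $\epsilon$ are as follows, up to constants.
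\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & FIR & IIR\\ \hline
$H_W$ and $H$, \ $0<\alpha\le1$ & $(\epsilon\delta^{3/2})^{-1/\alpha}$ & $(\epsilon\delta^{3/2})^{-1/\alpha}/\Delta$\\
$H_E$, \ $\alpha>0$, \ $\epsilon^2\le\delta$ & $(\epsilon\delta^{1/2})^{-1/\alpha}$ & $(\epsilon\delta^{1/2})^{-1/\alpha}/\Delta$\\
$H_E$, \ $\alpha>0$, \ $0<\delta\le\epsilon^2$ & $\epsilon^{-2/\alpha}\min\{\log(e\epsilon^2/\delta),\epsilon^{-2/\alpha}\}$ & $\epsilon^{-2/\alpha}\log(e\epsilon^2/\delta)/\Delta$\\
$H_E$, \ $\alpha>0$, \ $\delta=0$ & $\epsilon^{-4/\alpha}$ & $\epsilon^{-2/\alpha}$
\end{tabular}
\end{center}

The closest earlier result is the theorem of Carleson--Jacobs and Havin--Shamoyan \cite{HS}, proved for all orders in \cite{Sh} and localized in \cite{VKM}: an outer function has half the Hoelder smoothness of its modulus, and in general no more. Applied to $\sqrt\Phi$, it already gives the FIR bound $\epsilon^{-4/\alpha}$ in the special case $\Psi=\Phi$, $\alpha<2$. We show that the halving disappears for rational approximation (Theorem~\ref{thm:outer}). A trace of this effect is visible in Carleson's formula \cite{Ca}, by which an outer function has a finite Dirichlet integral if its modulus is Hoelder of order above $1/2$. Rates of rational approximation are linked to Besov spaces by Peller \cite{Pel} and Pekarskii \cite{Pek}, and the moduli of analytic Besov functions are studied in \cite{Dya}. To our knowledge, neither the uniform IIR rates nor the sharp dependence on $\delta$ have been obtained before. The recent error bounds for Wiener filters in \cite{KMS} assume a positive floor after preconditioning.

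Several tools are borrowed. The representation by Cauchy integrals is Dyn'kin's pseudoanalytic extension \cite{Dyn}, and their piecewise approximation follows Vitushkin's scheme \cite{Vi}. The partition of the frequency axis is of the type used for sums of squares in \cite{FP,Bo}. Local estimates of the logarithmic integral are central in \cite{Sh}. The main new step is a contour whose distance from the frequency axis is adapted to the local logarithmic integral. Its smallest distance governs the FIR order, whereas its hyperbolic length governs the IIR order.

\section{Notations \& Problem Statement}
\label{sec:not}

\subsection{Filters and their orders}

Let $\D$ be the unit disk, $\|f\|_\infty=\sup_{\D}|f|$, and $\AD$ the disk algebra. We identify $\omega\in\T=\mathbb{R}/2\pi\mathbb{Z}$ with $e^{i\omega}$, and functions on $\T$ with periodic functions on $\mathbb{R}$. An \emph{FIR filter} is a polynomial, and an \emph{IIR filter} is a rational function without poles in $\overline\D$. The \emph{order} of a filter is its degree. We write $\NF(f,\epsilon)$ and $\NI(f,\epsilon)$ for the least order of a filter $R$ of the respective kind with $\|f-R\|_\infty\le\epsilon$. The de la Vall\'ee-Poussin mean $V_Nf$ is the average of the Taylor polynomials of $f$ of degrees $N,\dots,2N-1$.

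Fix $\alpha>0$, put $m=\lceil\alpha\rceil-1$, and let
\[
 [f]_\alpha=\sup_{s\ne t}\frac{|f^{(m)}(s)-f^{(m)}(t)|}{|s-t|^{\alpha-m}} .
\]
\emph{Dyadic} intervals arise from $[0,2\pi)$ by repeated bisection, and dyadic numbers are their lengths.

\subsection{Wiener filtering}

For a density $\Phi$ with integrable logarithm, let $\Phi_+$ be the outer function with $|\Phi_+|^2=\Phi$ on $\T$ and $\Phi_+(0)>0$. Thus, for $\zeta=x+iy$ with $y>0$,
\begin{equation}\label{poisson}
 \log|\Phi_+(e^{i\zeta})|^2=\int_{\mathbb{R}}P_y(x-t)\log\Phi(t)\,dt,\qquad P_y(t)=\frac{y}{\pi(t^2+y^2)} .
\end{equation}
The outer function with modulus $\Phi$ is $F_+=\Phi_+^2$. If $[\,\cdot\,]^+$ keeps the Fourier coefficients of nonnegative index, the three filters are
\[
 H_W=1/\Phi_+,\qquad H_E=\big[\Psi/\overline{\Phi_+}\big]^+,\qquad H=H_WH_E .
\]
Fix $L>0$. For $0\le\delta\le1/e$, let $\cR(\delta)$ be the set of pairs $(\Phi,\Psi)$, with $\Phi$ measurable, such that
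\[
 \max\{\delta,|\Psi|\}\le\Phi\le1,\qquad [\Psi]_\alpha\le1,\qquad \frac1{2\pi}\int_\T\log\frac1\Phi\le L .
\]
Let $\cS(\delta)$ be the subset on which also $[\Phi]_\alpha\le1$. The condition $|\Psi|\le\Phi$ holds for filtering, prediction and fixed-lag smoothing of a signal in uncorrelated additive noise. The choice $\Psi=\Phi$ gives $H_E=\Phi_+$. Our problem is to find the suprema of $\NF$ and $\NI$ over these classes.

The constants in $\lesssim$, $\asymp$, $O(\cdot)$ and the positive constants $c,C,c_0$ depend only on $\alpha$ and $L$. The upper bounds hold for every $L$. \emph{For all lower bounds we assume $L\ge L_0(\alpha)$}, where $L_0$ is fixed after \eqref{example}.

For $\delta>0$ and $0<r\le2\pi$ we use the abbreviations $\Delta=\log(1/\delta)$ and
\[
 \sigma_r=\max\{\delta,r^\alpha\},\quad a(r)=\frac{r^\alpha}{\sqrt{\sigma_r}},\quad \ell(r)=\log\frac{e\sigma_r}{\delta},\quad
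 p(r)=\frac{\min\{\ell(r),1/r\}}{r},\quad q(r)=\frac{\ell(r)}{r\Delta}.
\]
Since $\Delta\le\ell(r)\,(1+\log^+(1/\sigma_r))$ and $\ell(r)\le\ell(h)+\alpha\log^+(r/h)$, we have
\begin{equation}\label{q}
 \frac1{r\,(1+\log^+(1/\sigma_r))}\le q(r)\lesssim\frac1r,\qquad
 q(r)\lesssim q(h)\,\frac hr\log\Big(e+\frac rh\Big).
\end{equation}
Wherever $\Phi\le C\sigma_r^{\,c}$, we have $1+\log^+(1/\sigma_r)\lesssim1+\log(1/\Phi)$. Integration and \eqref{q} give the counting rule
\begin{equation}\label{count}
 \#\{J\text{ dyadic}:\ |J|=r,\ \Phi\le C\sigma_r^{\,c}\text{ on }J\}\lesssim q(r).
\end{equation}

\section{Approximation of Cauchy integrals}

All filters will be written in terms of the integrals
\[
 \K\mu(z)=\int k_\zeta(z)\,d\mu(\zeta),\qquad k_\zeta(z)=\frac1{1-ze^{-i\bar\zeta}},
\]
where $\mu$ is a complex measure on $\{\zeta=x+iy: x\in\T,\ 0<y\le2\pi\}$.

\subsection{The representation}

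Choose a complex $\phi\in C_c^\infty(-1,1)$ with $\int t^j\phi(t)\,dt=(-i)^j$ for $0\le j\le m$, and extend a function $f$ by $\tilde f(\zeta)=\int f(x+ty)\phi(t)\,dt$. A polynomial $P$ of degree at most $m$ has the extension $P(\bar\zeta)$, which is annihilated by $\partial=(\partial_x-i\partial_y)/2$. Hence
\begin{equation}\label{ext}
 |\tilde f(\zeta)|\lesssim\sup_{[x-y,x+y]}|f|,\qquad
 |\partial\tilde f(\zeta)|\lesssim\frac1y\inf_{\deg P\le m}\ \sup_{[x-y,x+y]}|f-P|\lesssim[f]_\alpha\,y^{\alpha-1}.
\end{equation}
Let $\gamma$ be a periodic staircase above the real axis, oriented to the right, and let $\Omega$ be the region between the two. Let $U$ be a periodic continuous extension of $f$ that is smooth for $y>0$, with $\partial U$ integrable on $\Omega$. If $u$ is bounded and analytic in $\D$, then
\begin{equation}\label{green}
 [f\bar u]^+=\K\mu+\K\nu,\qquad
 d\mu=-\frac i\pi\,\partial U\,\overline{u(e^{i\zeta})}\,dx\,dy\ \text{ on }\Omega,\qquad
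 d\nu=\frac1{2\pi}\,U\,\overline{u(e^{i\zeta})}\,d\bar\zeta\ \text{ on }\gamma .
\end{equation}
Indeed, for $z\in\D$ the function $\overline{u(e^{i\zeta})}k_\zeta(z)$ is bounded and antianalytic in $\zeta$. So \eqref{green} follows from Green's formula on $\Omega\cap\{y>y_0\}$ as $y_0\to0$.

\subsection{Approximation of the kernel}

Let $z=e^{i\omega}$ and $d=y+\operatorname{dist}_\T(x,\omega)$, so that $|k_\zeta(z)|\asymp1/d$. For $s>0$ and an interval $J$ put
\[
 E_s(\zeta)=\frac{s}{d(d+s)},\qquad b_J=\Big(1+\frac{\operatorname{dist}_\T(\omega,J)}{|J|}\Big)^{-2}.
\]
The function $E_s$ decreases in $y$, and direct integration gives
\begin{equation}\label{E}
 \int_\T E_s\,dx\lesssim\log\Big(e+\frac sy\Big),\qquad
 \int_JE_{|J|}\,dx\lesssim b_J\log\Big(e+\frac{|J|}y\Big).
\end{equation}
Disjoint intervals $J$ of equal length satisfy $\sum b_J\lesssim1$. If they all lie in an interval $I$, then even $\sum b_J\lesssim b_I$.

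\begin{lemma}\label{lem:kernel}
Let $J$ be an interval with center $x_J$ and length $s\le2\pi$. The following estimates hold at every $z=e^{i\omega}$.
\begin{itemize}
\item[(a)] $|k_\zeta-V_Nk_\zeta|\lesssim e^{-Ny}E_{1/N}(\zeta)$.
\item[(b)] $|k_\zeta-k_{x_J+is}|\lesssim E_s(\zeta)$ for $\zeta\in\bar J\times(0,s]$.
\item[(c)] If $\mu$ is carried by $\bar J\times[cs,s]$, $\|\mu\|\le As$ and $0<\eta\le1$, then $|\K\mu-R|\lesssim\eta A\,b_J$ for an IIR filter $R$ of order $O(\log(e/\eta))$.
\end{itemize}
\end{lemma}

\begin{pf}
With $v=ze^{-i\bar\zeta}$, the difference in (a) is $v^{N+1}(1-v^N)/(N(1-v)^2)$, and $|1-v^N|\le\min\{2,N|1-v|\}$.

For any $\zeta_0$ put $\tau=z(e^{-i\bar\zeta}-e^{-i\bar\zeta_0})k_{\zeta_0}$. Then $k_\zeta-k_{\zeta_0}=\tau k_\zeta$. For $\zeta_0=x_J+is$ we have $|\tau|\lesssim s/(d+s)$, which proves (b).

On the box in (c) we have $|k_\zeta|\lesssim b_J^{1/2}/s$. Cut the box into $O(1)$ pieces, each with a marked point $\zeta_0$, so small that $|\tau|\le b_J^{1/2}/2$ on each piece. Truncating $k_\zeta=k_{\zeta_0}\sum_{j\ge0}\tau^j$ after $n\ge1$ terms causes an error $O(2^{-n}b_J/s)$. The truncated series has a single pole, of order at most $n$, whose position depends only on $\zeta_0$. Take $n=\lceil\log_2(2/\eta)\rceil$ and integrate.
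\end{pf}

\begin{lemma}\label{lem:area}
Let $\delta>0$, let $d\mu=\rho\,dx\,dy$, and let $h\le1$ be dyadic.
\begin{itemize}
\item[(a)] If $|\rho|\le Ay^{\beta-1}$ with $\beta\in\{\alpha/2,\alpha\}$, then $\|\K\mu-V_N\K\mu\|_\infty\lesssim AN^{-\beta}$. In particular, this error is $O(a(h))$ if $|\rho|\lesssim a(y)/y$ and $N\ge1/h$.
\item[(b)] If $(\Phi,\Psi)\in\cS(\delta)$ and $|\rho|\lesssim y^{\alpha-1}\max\{\Phi(x),y^\alpha\}^{-1/2}$, then an IIR filter of order $O(q(h))$ approximates $\K\mu$ with error $O(a(h))$.
\end{itemize}
\end{lemma}

\begin{pf}
The integrals converge uniformly on $\overline\D$, so it suffices to estimate on the circle. By Lemma~\ref{lem:kernel}(a) and \eqref{E}, the error in (a) is at most a constant times
\[
 A\int_0^\infty y^{\beta-1}e^{-Ny}\log\Big(e+\frac1{Ny}\Big)dy\lesssim AN^{-\beta}.
\]
The second claim follows from $a(y)=\min\{y^{\alpha/2},y^\alpha\delta^{-1/2}\}$.

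For (b) let $G=\{x:\Phi(x)<\sqrt{\sigma_h}\}$. For $x\notin G$ we have $|\rho|\lesssim\sigma_h^{-1/4}y^{\alpha-1}$. By (a), this part of $\mu$ is approximated within $O(a(h))$ with $N=\lceil\sigma_h^{1/(4\alpha)}/h\rceil$, and $N\lesssim q(h)$ by \eqref{q}.

If a dyadic $J$ of length $r\ge h$ meets $G$, then $\Phi\le\sqrt{\sigma_r}+Cr^{\min\{\alpha,1\}}$ on $J$. By \eqref{count} there are $O(q(r))$ such intervals. For $r>h$, the mass of $(J\cap G)\times(r/2,r]$ is $O(ra(r))$, and $a(r)\le(r/h)^\alpha a(h)$. Apply Lemma~\ref{lem:kernel}(c) with $\eta=(h/r)^{\alpha+1}$. Summed over $J$ and dyadic $r>h$, the error is $\lesssim\sum_r(h/r)a(h)\lesssim a(h)$, and the order is $\lesssim\sum_rq(r)\log(er/h)\lesssim q(h)$.

The sets $(J\cap G)\times(0,h]$ with $|J|=h$ remain. Lemma~\ref{lem:kernel}(b) uses one pole for each of them, with total error $\lesssim\int_0^ha(y)\log(eh/y)\,dy/y\lesssim a(h)$.
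\end{pf}

\section{Properties of the estimation filter}

\subsection{Spectral densities with a floor}

\begin{theorem}\label{thm:est}
Let $\alpha>0$, $0<\delta\le1/e$ and $0<\epsilon\le c_0$. Define $h$ by $a(h)=\epsilon$, that is, $h^\alpha=\epsilon\max\{\sqrt\delta,\epsilon\}$. Then
\[
 \sup_{\cS(\delta)}\NF(H_E,\epsilon)\asymp p(h),\qquad \sup_{\cS(\delta)}\NI(H_E,\epsilon)\asymp q(h).
\]
The same holds for $\Phi_+$ in place of $H_E$.
\end{theorem}

These are the two middle rows of the table. We first record what they say about the value of feedback.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:est}, the ratio of the worst-case FIR order to the worst-case IIR order is $\asymp\min\{\Delta,\epsilon^{-2/\alpha}\}$.
\end{corollary}

Indeed, $p(h)/q(h)=\Delta\min\{1,1/(h\ell(h))\}$. If $\sigma_h>\sqrt\delta$, then $\ell(h)\asymp\Delta$ and $1/h=\epsilon^{-2/\alpha}$. Otherwise $\ell(h)\lesssim\Delta\lesssim1/h\le\epsilon^{-2/\alpha}$.

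The upper bounds are proved in two cases at once, the second being needed later:
\begin{itemize}
\item the \emph{smooth case} $(\Phi,\Psi)\in\cS(\delta)$, with $W=\Phi$ and $Q(r)=q(r)$;
\item the \emph{rough case} $(\Phi,\Psi)\in\cR(\delta)$, with $W=\Psi$ and $Q(r)=1/r$.
\end{itemize}
Put $w=\max\{\delta,|W|\}$ and $M(\zeta)=\sup_{[x-y,x+y]}w$. In both cases $|\Psi|\le w\le\Phi$, $q\lesssim Q$, and $Q$ satisfies the last inequality in \eqref{q}. The next lemma supplies the contour.

\begin{lemma}\label{lem:part}
Let $\delta>0$. There are a finite partition $\mathcal I$ of $\T$ into dyadic intervals and integers $\lambda_I\ge1$, $I\in\mathcal I$, such that the following holds with $y_I=|I|/\lambda_I$.
\begin{itemize}
\item[(i)] $\delta\lesssim|I|^\alpha\le1$ and $y_I\gtrsim1/p(|I|)$. Adjacent intervals have comparable $y_I$.
\item[(ii)] For dyadic $r$, only $O(Q(r))$ dyadic intervals of length $r$ contain a member of $\mathcal I$, and $\sum_{|I|=r}\lambda_I\lesssim Q(r)$.
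\item[(iii)] For $\zeta\in\bar I\times(0,y_I]$,
\[
 \max\{w(x),y^\alpha\}\le M(\zeta)\lesssim\min\{|I|^\alpha,\ |\Phi_+(e^{i\zeta})|^2\}.
\]
\end{itemize}
\end{lemma}

\begin{pf}
\emph{Step 1: an inequality of Remez type.} Let $X$ be a subset of positive measure of an interval $J\subset\mathbb{R}$. Choose $t_0,\dots,t_m\in X$ with mutual distances at least $|X|/(2m+2)$, and let $P$ be the Lagrange polynomial of $W$ at these points. In terms of divided differences,
\[
 W(t)-P(t)=\big(W[t,t_1,\dots,t_m]-W[t_0,t_1,\dots,t_m]\big)\prod_{j=1}^m(t-t_j).
\]
For $t\in J$ both divided differences are averages of $W^{(m)}/m!$ over $J$. So $|W-P|\le|J|^\alpha$ on $J$, and Lagrange's formula gives, with some $C_0=C_0(\alpha)\ge1$,
\begin{equation}\label{remez}
 \sup_Jw\le C_0\,(|J|/|X|)^m\sup_Xw+|J|^\alpha .
\end{equation}
Call $J$ \emph{heavy} if $\sup_Jw\ge4C_0|J|^\alpha$. By \eqref{remez}, every subinterval $J'$ of a heavy $J$ satisfies
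\begin{equation}\label{sub}
 \sup_{J'}w\ge2|J|^{\alpha-m}|J'|^m\ge2|J'|^\alpha .
\end{equation}
As $m<\alpha$, the interval $J'$ is itself heavy if $|J'|\le c|J|$. Now apply \eqref{remez} to $J'$ and $X=\{t\in J':w(t)\le e^{-\xi}\sup_{J'}w\}$, and absorb the last term by \eqref{sub}. Either $X$ is null or $(|X|/|J'|)^m\le2C_0e^{-\xi}$. Integration over $\xi>0$ yields, also for $m=0$,
\begin{equation}\label{logint}
 \int_{J'}\log\frac{\sup_{J'}w}{w(t)}\,dt\lesssim|J'| .
\end{equation}

\emph{Step 2: the partition.} Let $\mathcal I$ consist of the maximal dyadic $I$ whose closed concentric triple $3I$ is heavy. Since $\delta\le w\le1$, all sufficiently short intervals are heavy, and heavy intervals have length below $1$. So $\mathcal I$ is a finite partition. By maximality,
\begin{equation}\label{small}
 \sup_{3J}w\lesssim|J|^\alpha\quad\text{for every dyadic $J$ that contains a member of }\mathcal I .
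\end{equation}
In particular $\delta\lesssim|I|^\alpha$. Adjacent members have comparable lengths. Otherwise the tripled parent of the shorter one would be a very short subinterval of the triple of the longer one, and hence heavy.

For $I\in\mathcal I$ with center $x_I$ and length $r$ define
\[
 \lambda_I=\Big\lceil1+\int_{\mathbb{R}}P_r(x_I-t)\log^+\frac{r^\alpha}{\Phi(t)}\,dt\Big\rceil .
\]
Adjacent members have comparable kernels, and their logarithms differ by $O(1)$, so they have comparable $\lambda_I$. The floor gives $\lambda_I\lesssim\ell(r)$. The periodization of $P_r$ is $O(1/r)$, which gives $\lambda_I\lesssim1/r$. This proves (i).

The first claim of (ii) is trivial in the rough case and follows from \eqref{small} and \eqref{count} in the smooth case. Next, the function $\xi\mapsto\log^+(r^\alpha e^\xi)$ is convex on $[0,\Delta]$ and vanishes at $0$. Therefore
\[
 \log^+\frac{r^\alpha}\Phi\le\frac{\ell(r)}\Delta\log\frac1\Phi .
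\]
The periodized kernels belonging to the members of length $r$ have a sum $O(1/r)$. Hence $\sum_{|I|=r}\lambda_I\lesssim Q(r)+q(r)\lesssim Q(r)$.

\emph{Step 3: the spectral factor.} Let $\zeta\in\bar I\times(0,y_I]$, $r=|I|$ and $M=M(\zeta)$. The bounds $y^\alpha\le M\lesssim r^\alpha$ follow from \eqref{sub} and \eqref{small}. By \eqref{poisson} it remains to show
\[
 \int_{\mathbb{R}}P_y(x-t)\log^+\frac M{\Phi(t)}\,dt\lesssim1 .
\]
For $y\le s\le r$ the interval $[x-s,x+s]$ lies in $3I$. By \eqref{logint} and $\Phi\ge w$, the integral of $\log^+(M/\Phi)$ over it is $O(s)$. Summing over $s=r2^{-k}\ge y$, we see that the range $|t-x|\le r$ contributes $O(\sum_sy/s)=O(1)$. For $|t-x|>r$ we have $P_y(x-t)\lesssim(y/r)P_r(x_I-t)$. Since $M\lesssim r^\alpha$, this range contributes $O(\lambda_Iy/r)=O(1)$.
\end{pf}

\begin{lemma}\label{lem:upper}
Let $\delta>0$ and let $h\le1$ be dyadic. In both cases $\|H_E-V_NH_E\|_\infty\lesssim a(h)$ for $N\ge p(h)$, and an IIR filter of order $O(Q(h))$ approximates $H_E$ with error $O(a(h))$.
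\end{lemma}

The upper bounds of Theorem~\ref{thm:est} follow by applying this lemma with a dyadic number that is smaller than $h$ by a suitable bounded factor, because $a(\theta h)\le\theta^{\alpha/2}a(h)$ for $\theta\le1$.

\begin{pf}
Let $\gamma$ be the staircase of height $y_I$ over each $I\in\mathcal I$. Use \eqref{green} with $f=\Psi$, $U=\tilde\Psi$ and $u=1/\Phi_+$. By \eqref{ext} and Lemma~\ref{lem:part}(iii), the density of $\mu$ is $O(y^{\alpha-1}\max\{w(x),y^\alpha\}^{-1/2})$. Since $p(h)\ge1/h$, Lemma~\ref{lem:area} proves all claims for $\K\mu$. In the rough case only its part (a) is needed.

Assign each vertical step of $\gamma$ to the higher of its two intervals. Then $\nu=\sum_I\nu_I$, where $\nu_I$ is carried by $\bar I\times[cy_I,y_I]$ and has arc length density $O(M^{1/2})=O(|I|^{\alpha/2})$. Cut $I$ into $\lambda_I$ \emph{cells} of length $y_I$. The box over one cell has mass $O(|I|^{\alpha/2}y_I)$, and $d$ varies on it only by a bounded factor. Thus
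\begin{equation}\label{nu}
 \int E_s\,d|\nu_I|\lesssim|I|^{\alpha/2}\int_IE_s(x+iy_I)\,dx .
\end{equation}
We show that all members of length $r$ together cause an error $O(g_r)$, where
\[
 g_r=r^{\alpha/2}(h/r)^\alpha\quad(r\ge h),\qquad g_r=r^{\alpha/2}\log(eh/r)\quad(r<h).
\]
This suffices: only lengths with $r^\alpha\gtrsim\delta$ occur, and over these $\sum_rg_r\lesssim\min\{h^{\alpha/2},h^\alpha\delta^{-1/2}\}=a(h)$.

\emph{FIR approximation.} For $|I|=r$ we have $Ny_I\gtrsim t_r:=p(h)/p(r)$. By Lemma~\ref{lem:kernel}(a), \eqref{nu} and \eqref{E}, the error is $O(r^{\alpha/2}e^{-ct_r}\log(e+1/t_r))$. This is $O(g_r)$, because $t_r\gtrsim(r/h)/\log(er/h)$ for $r\ge h$ and $t_r\ge(r/h)^2$ for $r<h$.

\emph{IIR approximation.} We distinguish three kinds of members $I$, writing $r=|I|$.

1) $r\ge h$. Apply Lemma~\ref{lem:kernel}(c) to each cell, with $\eta=(h/r)^\alpha$. The error for $I$ is $O(g_rb_I)$, and so it is $O(g_r)$ for all members of length $r$. By Lemma~\ref{lem:part}(ii) the total order is $\lesssim\sum_{r\ge h}Q(r)\log(er/h)\lesssim Q(h)$.

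2) $r<h$ and $\lambda_I\ge(h/r)^2$. Cut $I$ into $\lfloor\lambda_I(r/h)^2\rfloor$ equal intervals. Their length $s$ satisfies $y_I\le s\le2y_I(h/r)^2$. Apply Lemma~\ref{lem:kernel}(b) to each. By \eqref{nu} and \eqref{E} the error for $I$ is again $O(g_rb_I)$. The total order is $\lesssim\sum_{r<h}(r/h)^2Q(r)\lesssim Q(h)$.

3) $r<h$ and $\lambda_I<(h/r)^2$. Apply Lemma~\ref{lem:kernel}(b) with the dyadic interval of length $h$ that contains $I$. Since $y_I>r^3/h^2$, all such members of length $r$ cause an error
\[
 \lesssim r^{\alpha/2}\int_\T E_h(x+ir^3/h^2)\,dx\lesssim g_r .
\]
The same simple poles serve for all $r$, and there are $O(Q(h))$ of them by Lemma~\ref{lem:part}(ii).
\end{pf}

\subsection{Extremal spectral densities}

The lower bounds need two lemmas. The first turns oscillation into filter order, by the classical alternation argument and Jensen's formula.

\begin{lemma}\label{lem:osc}
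Let $f\in\AD$, and let $Y=\operatorname{Re}f$ or $Y=|f|$ on $\T$. Let $t_0<\dots<t_n$, $n\ge1$, lie in an interval of length $T<2\pi$. Suppose that for some level $\kappa$ the numbers $Y(t_j)-\kappa$ alternate in sign and have modulus at least $2\epsilon$. Then
\[
 \NI(f,\epsilon)\ge\frac n2,\qquad \NF(f,\epsilon)\ge\frac{n-2\log(2\|f\|_\infty/\epsilon)}{eT}.
\]
\end{lemma}

\begin{pf}
Normalize $\|f\|_\infty=1$, so that $\epsilon\le1$ and $|\kappa|\le1$. Let $R$ be a filter of order $N$ with denominator $B$ and $\|f-R\|_\infty\le\epsilon$. Put $S=\operatorname{Re}R-\kappa$ or $S=|R|^2-\kappa^2$, respectively. Then $|S|\le4$ on $\mathbb{R}$, $|S(t_0)|\ge\epsilon^2$, and $S$ has at least $n$ zeros in $(t_0,t_n)$. As $|B|^2S$ is a nonzero trigonometric polynomial of degree at most $N$, we get $n\le2N$. If $B=1$, then $|S(t)|\le4e^{N|\operatorname{Im}t|}$ for complex $t$. Jensen's formula on the disk $|t-t_0|\le eT$ gives $n\le eNT+\log(4/\epsilon^2)$.
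\end{pf}

The second lemma shows that a deep gap in $\Phi$ makes the phase $\vartheta=\arg\Phi_+$ turn rapidly nearby. This is also the mechanism behind the Havin--Shamoyan loss.

\begin{lemma}\label{lem:phase}
Let $\log\Phi$ be integrable on $\T$ and smooth on $[x-s/2,x+s/2]$, with second derivative $O(s^{-2})$ there. Assume $\Phi(x)\asymp s^\alpha$ and $\Phi(t)\lesssim s^\alpha(1+|t-x|/s)^{m+1}$ for all real $t$. If $\Phi\le e^{-\lambda}s^\alpha$, $\lambda\ge0$, on an interval of length $\asymp s$ whose distance from $x$ lies in $[s/2,Cs]$, then $\vartheta'(x)\ge(c\lambda-C')/s$.
\end{lemma}

\begin{pf}
By \eqref{poisson} and the Cauchy--Riemann equations,
\[
 \vartheta'(x)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{\mathbb{R}}\frac{\log\Phi(x)-\log\Phi(t)}{(t-x)^2}\,dt .
\]
The range $|t-x|\le s/2$ contributes $O(1/s)$. The gap contributes at least $(c\lambda-C)/s$. Elsewhere the numerator is at least $-C\log(e+|t-x|/s)$, which contributes at least $-C/s$.
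\end{pf}

For $T=1/\Delta$ and $1/s\in\mathbb{N}$ consider
\begin{equation}\label{example}
 \Phi(t)=\delta+c_1(\cos T-\cos t)_+^{m+1}+c_1s^\alpha\big(\cos(t/s)\big)_+^{m+1},
\end{equation}
where $\xi_+=\max\{\xi,0\}$. For a small $c_1=c_1(\alpha)$ we have $\Phi\le1$ and $[\Phi]_\alpha\le1$. Since $\cos T-\cos t\gtrsim(|t|-T)^2$ for $T\le|t|\le\pi$, we also have
\[
 \int_\T\log\frac1\Phi\le2T\Delta+C(\alpha)=2+C(\alpha)=:2\pi L_0(\alpha).
\]
Hence $(\Phi,\Phi)\in\cS(\delta)$. On $[-T,T]$ this density is a comb whose teeth are separated by gaps at the level $\delta$. Fix $A\ge1$ with $c_1(\cos1)^{m+1}A^\alpha\ge24$.

\begin{pf}[Proof of the lower bounds in Theorem~\ref{thm:est}]
We take $\Psi=\Phi$, so $H_E=\Phi_+$. Since $h^\alpha\le\epsilon\le c_0$, we may assume that $h$ is small.

Suppose first that $\Delta\le1/(20Ah)$. Use \eqref{example} with $Ah\le s\le2Ah$, so that $s\le T/10$. At the points $\pi js\in[-T,T]$, the modulus $|\Phi_+|$ alternates between $\sqrt\delta$ and $\sqrt{\delta+c_1s^\alpha}$. These values differ by at least $4\epsilon$, because $c_1s^\alpha\ge24h^\alpha\ge8\epsilon\sqrt\delta+16\epsilon^2$. This gives $n\gtrsim T/s$ alternations in the sense of Lemma~\ref{lem:osc}.

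If $\ell(h)$ exceeds a large constant, the phase gives more. In this case $h^\alpha=\epsilon^2>\delta$. There are $\asymp T/s$ integers $j$ with $[2\pi js-2s,2\pi js+5s]\subset[-T,T]$. For such $j$ and $|x-2\pi js|\le s$, Lemma~\ref{lem:phase} applies with the gap $2\pi js+[\pi s/2,3\pi s/2]$ and $\lambda=\log(s^\alpha/\delta)\ge\ell(h)-1$. Its growth condition holds because $(\cos T-\cos t)_+\le|t-x|$ and $s^{m+1}\le s^\alpha$. So on each of these intervals $\vartheta$ increases by at least $c\,\ell(h)$, while $|\Phi_+|\ge2\epsilon$. Hence $\operatorname{Re}\Phi_+$ has $n\gtrsim\ell(h)T/s$ alternations about $0$.

In either situation $n\gtrsim q(h)$. By \eqref{q}, $q(h)\gtrsim1/(h\log(e/h))$, which is much larger than $\log(2/\epsilon)\le\log(2/h^\alpha)$. Lemma~\ref{lem:osc} therefore gives
\[
 \NI(\Phi_+,\epsilon)\gtrsim q(h),\qquad \NF(\Phi_+,\epsilon)\gtrsim q(h)/T=\ell(h)/h\ge p(h).
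\]

Now suppose that $\Delta>\Delta':=1/(20Ah)$, and put $\delta'=e^{-\Delta'}$. For small $h$ we have $\delta<\delta'<h^{2\alpha}\le\epsilon^2$. So the floor $\delta'$ leads to the same $h=\epsilon^{2/\alpha}$, and its value of $\ell(h)$ is at least $\Delta'/2$. The first part, applied to $\cS(\delta')\subset\cS(\delta)$, yields a density with
\begin{equation}\label{nofloor}
 \NI(\Phi_+,\epsilon)\gtrsim h^{-1}=\epsilon^{-2/\alpha},\qquad \NF(\Phi_+,\epsilon)\gtrsim h^{-2}=\epsilon^{-4/\alpha}.
\end{equation}
These quantities dominate $q(h)$ and $p(h)$.
\end{pf}

\subsection{Spectral densities with zeros}

For the estimation filter, both assumptions made on $\Phi$ in \cite{BP}, the floor and the smoothness, can be dropped when $|\Psi|\le\Phi$. In the additive noise model, the noise spectrum then needs no regularity.

\begin{theorem}\label{thm:zero}
Let $\alpha>0$ and $(\Phi,\Psi)\in\cR(0)$. Then $H_E\in\AD$, $\|H_E\|_\infty\lesssim1$, and for $0<\epsilon\le1$
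\[
 \NF(H_E,\epsilon)\lesssim\epsilon^{-4/\alpha},\qquad \NI(H_E,\epsilon)\lesssim\epsilon^{-2/\alpha}.
\]
For each $\epsilon\le c_0$, both bounds are attained up to constants by a pair in $\cS(0)$.
\end{theorem}

\begin{pf}
The last claim is \eqref{nofloor}. For the others put $\Phi_\delta=\max\{\Phi,\delta\}$, and let $H_\delta$ be the estimation filter of $(\Phi_\delta,\Psi)\in\cR(\delta)$. Since $a(h)\le h^{\alpha/2}$ and $p(h)\le h^{-2}$, the rough case of Lemma~\ref{lem:upper} gives both order bounds for $H_\delta$, uniformly in $\delta$. With $h=\pi/4$ and $N=2$ it also gives $\|H_\delta\|_\infty\lesssim1$, because the Taylor coefficients of $H_\delta$ have modulus at most $1$.

As $\delta\to0$, $\log\Phi_\delta\to\log\Phi$ in $L^1$, so the conjugate functions converge in measure. Hence $\Psi/\overline{(\Phi_\delta)_+}\to\Psi/\overline{\Phi_+}$ boundedly and in measure, and $H_\delta\to H_E$ pointwise in $\D$.

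For fixed $\epsilon$, write the approximating filters as $A_\delta/B_\delta$ with $\|B_\delta\|_\infty=1$, and with $B_\delta=1$ in the FIR case. These polynomials have bounded degrees and norms, so they converge along a subsequence, with a nonzero limit denominator. The limit quotient is within $\epsilon$ of $H_E$ in $\D$ outside a finite set. It is thus bounded in $\D$, and after cancellation it has no pole in $\overline\D$. This proves the order bounds. The FIR bound implies $H_E\in\AD$.
\end{pf}

For the outer function $F_+$, zeros of $\Phi$ reduce the FIR rate from $N^{-\alpha}$ to $N^{-\alpha/2}$ in the worst case \cite{HS,Sh}. Feedback restores the full rate.

\begin{theorem}\label{thm:outer}
Let $\alpha>0$, $0\le\Phi\le1$, $[\Phi]_\alpha\le1$ and $\frac1{2\pi}\int_\T\log(1/\Phi)\le L$. Then $\NI(F_+,\epsilon)\lesssim\epsilon^{-1/\alpha}$ for $0<\epsilon\le1$.
\end{theorem}

\begin{pf}
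Replacing $\Phi$ by $\delta+(1-\delta)\Phi$ and passing to the limit as above, we may assume $(\Phi,\Phi)\in\cS(\delta)$ with $\delta>0$. On $\T$ we have $F_+=\Phi^2/\overline{F_+}$. Apply \eqref{green} on the staircase of the smooth case, with $f=\Phi^2$, $U=(\tilde\Phi)^2$ and $u=1/F_+$. By \eqref{ext} and Lemma~\ref{lem:part}(iii),
\[
 |U|\lesssim M^2,\qquad|\partial U|\lesssim My^{\alpha-1},\qquad|u|\lesssim1/M .
\]
So $\mu$ has density $O(y^{\alpha-1})$, and by Lemma~\ref{lem:area}(a) a polynomial of degree $O(1/h)$ approximates $\K\mu$ within $O(h^\alpha)$. The measure $\nu_I$ has density $O(|I|^\alpha)$. Repeat steps 1)--3) of the proof of Lemma~\ref{lem:upper}, with $\eta=(h/r)^{2\alpha}$ in step 1). The order is $O(q(h))=O(1/h)$, and the error is
\[
 \lesssim\sum_{r\ge h}r^\alpha(h/r)^{2\alpha}+\sum_{r<h}r^\alpha\log(eh/r)\lesssim h^\alpha .
\]
It remains to choose a sufficiently small dyadic $h\asymp\epsilon^{1/\alpha}$.
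\end{pf}

The densities \eqref{example} depend on $\epsilon$. Up to logarithms, a single density with one zero is extremal for all accuracies.

\begin{theorem}
For every $\alpha>0$ there is a density $\Phi$ with $[\Phi]_\alpha<\infty$, integrable logarithm and exactly one zero, such that for all small $\epsilon$
\[
 \NF(\Phi_+,\epsilon)\gtrsim\frac{\epsilon^{-4/\alpha}}{\log^2\epsilon},\qquad
 \NI(\Phi_+,\epsilon)\gtrsim\frac{\epsilon^{-2/\alpha}}{\log^2\epsilon},\qquad
 \NI(F_+,\epsilon)\gtrsim\frac{\epsilon^{-1/\alpha}}{\log^2\epsilon}.
\]
\end{theorem}

\begin{pf}
Put $\Phi(0)=0$ and, for small $t\ne0$,
\[
 \Phi(t)=\exp\Big(-\frac1{|t|\log^2|t|}\Big)+|t|^\alpha\big(\cos\log|t|\big)_+^{m+1}.
\]
The first term is smooth and flat at $0$, and its logarithm is integrable. Up to sign, the $m$-th derivative of the second term is $|t|^{\alpha-m}$ times a bounded Lipschitz function of $\log|t|$. So $\Phi$ can be continued to $\T$ with $[\Phi]_\alpha<\infty$ and no further zero. Then $\Phi(t)\lesssim|t|^\alpha$ on $\mathbb{R}$, and $\Phi_+\in\AD$ by Theorem~\ref{thm:zero} after scaling.

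Let $s=e^{-2\pi k}$ with a large integer $k$. Lemma~\ref{lem:phase} applies at every $x\in[s,2s]$, with the gap $[e^2s,e^3s]$ and $\lambda\asymp1/(s\log^2s)$. Thus $\operatorname{Re}\Phi_+$ and $\operatorname{Re}F_+$ have $\gtrsim1/(s\log^2s)$ alternations on $[s,2s]$, with amplitudes $\asymp s^{\alpha/2}$ and $\asymp s^\alpha$. Apply Lemma~\ref{lem:osc} with a suitable $s\asymp\epsilon^{2/\alpha}$ and $s\asymp\epsilon^{1/\alpha}$, respectively.
\end{pf}

\section{Properties of the whitening filter and the Wiener filter}

Unlike the estimation filter, these two filters have no order bound that is uniform in the floor. We treat $0<\alpha\le1$, which contains the range of the theorems in \cite{BP}.

\begin{theorem}\label{thm:wiener}
Let $0<\alpha\le1$, $0<\delta\le1/e$ and $0<\epsilon\le c_0\delta^{-1/2}$. For $f=H_W$ and for $f=H$,
\[
 \sup_{\cS(\delta)}\NF(f,\epsilon)\asymp(\epsilon\delta^{3/2})^{-1/\alpha},\qquad
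 \sup_{\cS(\delta)}\NI(f,\epsilon)\asymp\frac{(\epsilon\delta^{3/2})^{-1/\alpha}}{\log(1/\delta)} .
\]
\end{theorem}

Together with Theorem~\ref{thm:est}, this identifies the constant in the estimate $CN^{-\alpha}$ of \cite{BP}. On $\cS(\delta)$, and as $N\to\infty$, its best value is of order $\delta^{-1/2}$ for $H_E$ and of order $\delta^{-3/2}$ for $H_W$ and $H$.

\begin{pf}
\emph{Upper bounds.} On $\T$ write $\Psi/\overline{\Phi_+}=H_E+\bar v$ with $v$ in the Hardy space $H^2$. Theorem~\ref{thm:zero} shows that $\|v\|_\infty\lesssim1$. Since $1/\Phi_+=\overline{\Phi_+}/\Phi$ on $\T$,
\[
 H_W=\big[\Phi^{-1}\,\overline{\Phi_+}\big]^+,\qquad H=[\Psi/\Phi]^+-\big[\Phi^{-1}\,\overline{v\Phi_+}\big]^+ .
\]
Let $0<y\le1$ and $M_0=\max\{\Phi(x),y^\alpha\}\le1$. For $|t-x|\le y$,
\[
 \Big|\frac1{\Phi(t)}-\frac1{\Phi(x)}\Big|\le\min\Big\{\frac1\delta,\frac{y^\alpha}{\delta\Phi(x)}\Big\}=\frac{y^\alpha}{\delta M_0},\qquad
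 \Big|\frac{\Psi(t)}{\Phi(t)}-\frac{\Psi(x)}{\Phi(x)}\Big|\le\frac{2y^\alpha}\delta .
\]
For all real $t$ we have $\Phi(t)\le M_0(1+|t-x|^\alpha/y^\alpha)$, so \eqref{poisson} gives $|\Phi_+(e^{i\zeta})|^2\lesssim M_0$.

Apply \eqref{green} to the three brackets, with $\gamma=\{y=1\}$ and the extensions \eqref{ext} of $1/\Phi$ and $\Psi/\Phi$. Each area density is $O(\delta^{-1}y^{\alpha-1}M_0^{-1/2})$. Let $h$ be dyadic with $h^\alpha\le\delta$. By Lemma~\ref{lem:area}, the area parts are approximated within $O(a(h)/\delta)=O(h^\alpha\delta^{-3/2})$ with FIR order $O(1/h)$, and with IIR order $O(q(h))=O(1/(h\Delta))$.

The measures on $\gamma$ have mass $O(1/\delta)$. By Lemma~\ref{lem:kernel}(a), polynomials of degree $O(\log(e/h))$ approximate their transforms within $O(h^\alpha/\delta)$, and $\log(e/h)\lesssim q(h)$ by \eqref{q}. A sufficiently small $h\asymp(\epsilon\delta^{3/2})^{1/\alpha}$ gives the upper bounds.

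\emph{Lower bounds.} Put $h=(\epsilon\delta^{3/2})^{1/\alpha}\le(c_0\delta)^{1/\alpha}$, and use \eqref{example} with $Ah\le s\le2Ah$. If $c_0$ is small, then $s\le T/10$ and $c_1s^\alpha\le\delta$. On $[-T,T]$, the modulus $|H_W|$ alternates $n\asymp1/(h\Delta)$ times between two values with difference
\[
 \delta^{-1/2}-(\delta+c_1s^\alpha)^{-1/2}\ge\frac{c_1s^\alpha}{6\,\delta^{3/2}}\ge4\epsilon .
\]
Moreover $\|H_W\|_\infty/\epsilon\le h^{-\alpha}$ and $n\gtrsim1/(h\log(e/h))$. So Lemma~\ref{lem:osc} gives $\NI(H_W,\epsilon)\gtrsim1/(h\Delta)$ and $\NF(H_W,\epsilon)\gtrsim1/h$.

For $H$ take the one-step prediction problem $\Psi=\frac13e^{-i\omega}\Phi$. Then $(\Phi,\Psi)\in\cS(\delta)$ and
\[
 3zH=1-\Phi_+(0)H_W,\qquad\Phi_+(0)\ge e^{-L/2}.
\]
An approximation of $H$ with order $N$ and error $\epsilon$ therefore gives one of $H_W$, of the same kind, with order at most $N+1$ and error at most $3e^{L/2}\epsilon$. The lower bounds for $H$ follow from those for $H_W$ at this accuracy, after decreasing $c_0$.
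\end{pf}

\section{Conclusions}

For normalized Hoelder spectra with $|\Psi|\le\Phi$ and a bounded Paley--Wiener integral, the two stages of the Wiener filter react differently to a low spectral floor. The estimation filter stays stable without any floor, even if $\Phi$ is only measurable. Its worst-case rate then falls from $N^{-\alpha}$ to $N^{-\alpha/4}$ for FIR filters and to $N^{-\alpha/2}$ for IIR filters. For $0<\alpha\le1$, the worst-case FIR orders of the whitening filter and the Wiener filter grow like $\delta^{-3/(2\alpha)}$, and feedback reduces them by a factor of the order of the dynamic range in decibels. The sharp orders of these two filters for $\alpha>1$ are not determined here.

\end{document}
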